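\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Roots}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Complexity thresholds for Max-Cut with geometric edge weights under non-uniform ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fix $r>1$, list the $m$ edges of a graph in any order, and give the $t$-th edge weight $r^{m-t}$. For $r\ge2$ a greedy algorithm finds a maximum cut. We prove that the value $2$ is sharp, assuming the non-uniform Exponential Time Hypothesis (ETH): for every fixed $r\in(1,2)$ there is $c>0$ such that the problem cannot be solved in time $O(m^{c\log\log m})$, even on complete graphs.

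Below $2$ the complexity depends on the arithmetic of $r$. If $r$ is a root of a nonzero polynomial with coefficients $0,\pm1$, the problem is NP-hard, and under ETH it has no $2^{o(m)}$ algorithm. For every other $r$ it has such an algorithm, which uses advice when $r$ is transcendental. Finally, after almost every small independent perturbation of the weights, a non-uniform algorithm solves all graphs and all edge orders in time $m^{O(\log\log m)}$. The lower bound survives the perturbation, so under non-uniform ETH the complexity for these weights is $m^{\Theta(\log\log m)}$.
\end{abstract}

\noindent\textbf{Keywords:} Maximum cut, geometric weights, Exponential Time Hypothesis, expansions in non-integer bases, near-optimal cuts

\noindent\textbf{2020 Mathematics Subject Classification:} Primary 68Q17; Secondary 90C27, 05C22, 11A63

\section{Introduction}

Max-Cut asks for a bipartition of a weighted graph whose crossing edges are as heavy as possible. It is NP-hard when all weights are equal, and easy when each weight exceeds the sum of the smaller ones. Geometric weights interpolate between the two cases: list the edges as $e_1,\dots,e_m$ and give $e_t$ the weight $r^{m-t}$. If $r\ge2$, an optimal cut is found by scanning the list and cutting each edge whenever the earlier decisions permit. This greedy argument is familiar from work on lexicographic cost functions; see Scheder and Tantow~\cite{ST}.

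Mari\'c~\cite{Maric} studied the range $1<r<2$ for the complete graph $K_n$ with its edges in lexicographic order. She determined the best cut of the form $\{1,\dots,k\}\mid\{k+1,\dots,n\}$ in terms of thresholds $r_k(n)$, and conjectured that it is a maximum cut for $n\ge7$. That instance has two special features, the decay of the weights and the order of the edges. We ask how much the decay achieves by itself, when the graph and the order are arbitrary.

There is reason to expect an easy problem. For fixed $r$, an edge outweighs everything that lies more than a constant number of places after it. An efficient algorithm therefore exists unless many cuts can stay almost tied over a long stretch of the list.

Our main result (Theorem~\ref{thm:main}) is that this happens for every $r\in(1,2)$. Assuming the non-uniform Exponential Time Hypothesis (ETH), \emph{the problem with a fixed ratio $r>1$ is solvable in polynomial time if and only if $r\ge2$}. This remains true on complete graphs.

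We also determine where the problem is fully exponential. Let $\Roots$ be the set of $r\in(1,2)$ that are roots of nonzero polynomials with coefficients $0,\pm1$. It is countable and dense, and it contains all the thresholds $r_k(n)$. Under the same hypothesis, time $2^{o(m)}$ is possible exactly when $r\notin\Roots$ (Corollary~\ref{cor:dichotomy}). For example, the golden ratio gives an NP-hard problem, while $3/2$ and $\sqrt2$ admit ordinary subexponential algorithms.

The lower bound in the main result has the unusual form $m^{c\log\log m}$, and it holds for all weight sequences close enough to a geometric one. For almost every such sequence we prove a matching upper bound (Theorem~\ref{thm:generic}). Behind it is an unconditional statement: for these sequences, the largest possible number of near-optimal cuts is $m^{\Theta(\log\log m)}$. Table~\ref{tab:summary} collects the results.

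\begin{table}[!ht]
\centering
\caption{Max-Cut on ordered graphs with $m$ edges. The lower bounds on time assume non-uniform ETH. The algorithms for transcendental $r<2$ and for perturbed weights use advice of polynomial length.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Weights & Lower bound & Upper bound\\
\midrule
$r\ge2$ & & polynomial (greedy)\\
$r\in\Roots$ & $2^{\Omega(m)}$; NP-hard & $2^{O(m)}$\\
$r\in(1,2)\setminus\Roots$ & $m^{\Omega(\log\log m)}$ & $2^{o(m)}$\\
$r\in(1,2)$, almost every small perturbation & $m^{\Omega(\log\log m)}$ & $m^{O(\log\log m)}$\\
\bottomrule
\end{tabular}
\end{table}

The proofs draw on several earlier ideas. The main construction uses greedy expansions in base $r$~\cite{Parry} and the signature count for subtrees of Pach, Solymosi and Tardos~\cite{PST}. The subexponential bound averages over time scales, as in the information-transfer method of P\u{a}tra\c{s}cu and Demaine~\cite{PD}. For random weights we use the winner-gap arguments of Beier and V\"ocking~\cite{BV} and R\"oglin and Teng~\cite{RT}. In those papers the instance is fixed before the weights are drawn, whereas here the graph may depend on the weights. To handle this we prove a bound on sign vectors in subspaces, by an unbalanced form of the Gaussian rounding in Rothvo\ss's proof~\cite{Rothvoss} of Lovett's theorem on low-rank matrices~\cite{Lovett}.

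\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} presents the algorithm behind our upper bounds and the language of our reductions. Section~\ref{sec:arith} separates $\Roots$ from its complement. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:generic} treats perturbed weights. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

An \emph{ordered graph} $G$ is a simple graph without isolated vertices whose edges are listed as $e_1,\dots,e_m$. We write $G_t$ for the spanning subgraph with edges $e_1,\dots,e_t$. The \emph{cut vector} $\delta(S)\in\{0,1\}^m$ marks the edges with exactly one end in $S$. Cut vectors are closed under addition modulo $2$, written $\oplus$.

Unless stated otherwise, $r\in(1,2)$ is fixed and $q=1/r$. Constants may depend on $r$, and $\log$ means $\log_2$. Dividing by $r^m$ turns the weights $r^{m-t}$ into $q^t$.

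\begin{definition}
Let $0\le\eta\le1$. A sequence $w=(w_t)_{t\ge1}$ is \emph{$\eta$-geometric} if $q^t\le w_t\le(1+\eta)q^t$ for all $t$. The problem $\MC(w)$ is to find a maximum cut of a given ordered graph when $e_t$ has weight $w_t$. For $w_t=r^{-t}$ we call it $\MC(r)$.
\end{definition}

For an $\eta$-geometric sequence put
\[
W_t(y)=\sum_{s\le t}y_sw_s,\qquad T_t=\sum_{s>t}w_s,\qquad \tau_t=2\sum_{s>t}q^s,
\]
so that $T_t\le\tau_t$.

\subsection{Near-Optimal Cuts}

\begin{definition}
Let $Y_t(G)$ be the set of cut vectors of $G_t$ whose weight is within $\tau_t$ of the maximum. Let $\Gamma_w(m)$ be the largest value of $|Y_m(G)|$ over ordered graphs with $m$ edges.
\end{definition}

\begin{lemma}[Pruning]\label{lem:prune}
Deleting the last coordinate maps $Y_t(G)$ into $Y_{t-1}(G)$. Consequently $\MC(w)$ can be solved with $m^{O(1)}\max_{t\le m}\Gamma_w(t)$ elementary steps, additions and comparisons.
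\end{lemma}

\begin{proof}
Let $\mu_t$ be the maximum cut weight of $G_t$. If $y\in Y_t(G)$, then
\[
W_{t-1}(y)\ge\mu_t-\tau_t-w_t\ge\mu_{t-1}-\tau_{t-1}.
\]
To compute $Y_t(G)$, extend each member of $Y_{t-1}(G)$ to a cut vector of $G_t$ in the one or two possible ways, and keep the extensions within $\tau_t$ of the best.
\end{proof}

Since the weights need not be computable, we allow \emph{non-uniform} algorithms. These are families of Boolean circuits, and time means circuit size. Each comparison in Lemma~\ref{lem:prune} asks for the sign of a $\{0,\pm1\}$-combination of $w_1,\dots,w_m,\tau_1,\dots,\tau_m$. By Cramer's rule there are integers with $O(m\log m)$ bits that give the same signs for all such combinations. These integers are the only advice the algorithm needs. For $\MC(r)$ with $r$ algebraic the signs can be computed in polynomial time, and no advice is needed.

ETH~\cite{IP} states that for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $O(2^{\varepsilon s})$. By the sparsification lemma~\cite{IPZ}, this is equivalent to the usual formulation in terms of variables. \emph{Non-uniform ETH} is the same statement for circuits.

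\subsection{Tests and Gates}

A \emph{literal} is a Boolean variable, its negation, or one of the constants $0,1$. A \emph{test} is an equation between two literals. The negation of a test is again a test. When tests occupy consecutive positions, the \emph{pattern} of an assignment is the binary string that marks the satisfied tests. Its \emph{weight} is the sum of $w_t$ over their positions.

\begin{lemma}[Realization]\label{lem:real}
Fix an integer $g\ge1$ with $\tau_g<1/2$. Suppose $h$ tests occupy the positions $6h+g+1,\dots,m$, where $m=7h+g$. One can construct in polynomial time an ordered graph with $m$ edges, and an ordered complete graph with $O(h)$ vertices, such that a maximum cut of either graph yields an assignment whose weight is less than $q^m/2$ below the optimum.
\end{lemma}

\begin{proof}
Treat the constants as the two literals of one more variable. This is harmless, because complementing all variables preserves every test.

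For a variable with $d$ occurrences take a path on $3d$ vertices, divided into consecutive triples, one per occurrence. The two proper $2$-colorings of the path represent the values of the variable, and the first two vertices of each triple then carry its two literals. For a test $\lambda=\lambda'$, join the vertices carrying $\lambda$ and $1-\lambda'$ in the corresponding triples. The graph is simple, and this edge is cut exactly when the test holds.

List the path edges first; there are fewer than $6h$. Continue with isolated edges up to position $6h+g$, and then with the test edges. The first $6h+g$ edges form a forest, and every path edge weighs more than $\tau_{6h+g}$. Hence a maximum cut cuts all path edges and represents an optimal assignment.

For the complete graph, append $g$ more isolated edges and then all missing edges. A maximum cut still cuts all path edges, and the edges added last weigh at most $\tau_{m+g}<q^m/2$ in total.
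\end{proof}

\begin{definition}
A \emph{frame} of length $\ell$ consists of a string $p\in\{0,1\}^\ell$ and disjoint sets $E_1,E_2,E_3\subseteq\{1,\dots,\ell\}$. For $S\subseteq\{1,2,3\}$, let $p^S$ be $p$ with the digits in $\bigcup_{j\in S}E_j$ flipped, and write $p^j=p^{\{j\}}$. The \emph{polynomials} of the frame are $A_j(x)=\sum_{e\in E_j}(2p_e-1)x^e$.
\end{definition}

Any three $\{0,\pm1\}$-polynomials with disjoint supports in $\{1,\dots,\ell\}$ come from a frame. Likewise any three strings occur as $p^1,p^2,p^3$, with $p$ their digitwise majority.

Given a frame, the \emph{gate} on three tests is the following list of $\ell$ tests. At $e\in E_j$ put the $j$-th test if $p_e=1$, and its negation if $p_e=0$. At any other $e$ put a constant test with truth value $p_e$. An assignment that violates exactly the tests indexed by $S$ has pattern $p^S$ on the gate.

\section{An Arithmetic Dichotomy}\label{sec:arith}

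In this section $w_t=q^t$. Reversing coefficients shows that $r\in\Roots$ if and only if $q$ is a root of a nonzero $\{0,\pm1\}$-polynomial. Members of $\Roots$ are algebraic units, so $\Roots$ contains no rational number and does not contain $\sqrt2$. It is dense in $(1,2)$, since truncating the greedy expansion $1=\sum_i a_ir^{-i}$ gives equations whose roots tend to $r$.

\subsection{Roots}

One relation among the weights is enough to produce a three-way tie.

\begin{lemma}[Exact Frame]\label{lem:exact}
If $r\in\Roots$, there is a frame, of some length $\ell$, with $A_1(q)=A_2(q)=A_3(q)\ge q^\ell$.
\end{lemma}

\begin{proof}
Take a $\{0,\pm1\}$-polynomial $P=1+c_1x+\dots+c_dx^d$ with $c_d\ne0$ and $P(q)=0$. Put
\[
A_1=x(x^d-c_dP),\qquad A_2=x^{d+1},\qquad A_3=x^{d+1}(1-P).
\]
The supports lie in $[1,d]$, $\{d+1\}$ and $[d+2,2d+1]$, and each polynomial equals $q^{d+1}$ at $q$.
\end{proof}

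\begin{theorem}[Hardness at Roots]\label{thm:roots}
If $r\in\Roots$, then $\MC(r)$ is NP-hard, even on complete graphs. Under ETH there is $c>0$ such that on general ordered graphs it cannot be solved in time $O(2^{cm})$. Under non-uniform ETH the same holds for non-uniform algorithms.
\end{theorem}

\begin{proof}
We reduce from Not-All-Equal 3-SAT~\cite{Schaefer}, to which 3-SAT reduces with a linear increase in the number of clauses. For a clause $(\lambda_1,\lambda_2,\lambda_3)$ use the frame of Lemma~\ref{lem:exact} and the gate on the tests $\lambda_1\ne\lambda_2$, $\lambda_2\ne\lambda_3$, $\lambda_3\ne\lambda_1$. Concatenate the gates and apply Lemma~\ref{lem:real}.

A satisfied clause violates exactly one test, and the weight on its gate does not depend on which. An unsatisfied clause violates all three and loses at least $2q^m$ more. So if the formula is satisfiable, every maximum cut yields a satisfying assignment. The number $m$ is linear in the number of clauses.
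\end{proof}

\subsection{Non-Roots}

\begin{theorem}[Subexponential Bound]\label{thm:subexp}
If $r\in(1,2)\setminus\Roots$, then $\Gamma_w(m)=2^{o(m)}$, and $\MC(r)$ has a non-uniform algorithm with time $2^{o(m)}$. If $r$ is also algebraic, it has a uniform algorithm with time $2^{O(m\log\log m/\log m)}$.
\end{theorem}

\begin{proof}
Let $\Lambda(\ell)$ be the least integer $\Lambda\ge\ell$ such that $|P(q)|>\tau_\Lambda$ for every nonzero $\{0,\pm1\}$-polynomial $P$ supported in $[1,\ell]$. It exists because $r\notin\Roots$. Fix an ordered graph $G$ with $m$ edges.

\textbf{Step 1: Coordinates on the cut space.}
Call $t$ a \emph{merge} if $e_t$ joins two components of $G_{t-1}$. Let $S_t$ be the smaller of them, breaking ties arbitrarily. The vector $z_t=\delta(S_t)$ has its first $1$ in position $t$. These vectors form a basis of the cut space, so each cut vector is uniquely $y=\bigoplus_t\lambda_t(y)z_t$.

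Divide the positions into consecutive blocks $(a,b]$ of length at most $\ell$, and put $b'=a+\Lambda(\ell)$. A merge $t\in(a,b]$ is \emph{exposed} if $b'>m$, or if some edge $e_u$ with $b<u\le b'$ has an end in $S_t$.

\textbf{Step 2: The exposed coordinates determine a member of $Y_m(G)$.}
Let $y,y'\in Y_m(G)$ have the same $\lambda_t$ at all exposed merges. Suppose they first differ in the block $(a,b]$. Then $\lambda_t(y\oplus y')=0$ for $t\le a$. Some merge in this block is not exposed, so $b'\le m$. The cut vector
\[
z=\bigoplus_{a<t\le b}\lambda_t(y\oplus y')z_t
\]
agrees with $y\oplus y'$ on $[1,b]$ and vanishes on $(b,b']$. Therefore
\[
W_{b'}(y\oplus z)-W_{b'}(y)=q^aP(q),\qquad W_{b'}(y'\oplus z)-W_{b'}(y')=-q^aP(q),
\]
where $P=\sum_{a<t\le b}(y'_t-y_t)x^{t-a}\ne0$. By Lemma~\ref{lem:prune}, both differences are at most $\tau_{b'}=q^a\tau_{\Lambda(\ell)}$. This contradicts the definition of $\Lambda$.

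\textbf{Step 3: Some block length exposes few merges.}
Fix $k\ge2$. There are at most $2m$ vertices. Hence at most $2m/k$ merges create a component of size at least $k$ from two components of size less than $k$. Each merge with $|S_t|\ge k$ lowers the number of components of size at least $k$, so there are at most $2m/k$ such merges.

A vertex lies in at most $1+\log k$ sets $S_t$ of size less than $k$, since its component at least doubles each time. So there are at most $2m(1+\log k)$ pairs $t<u$ such that $|S_t|<k$ and $e_u$ has an end in $S_t$.

Put $\ell_1=1$ and $\ell_{j+1}=2\Lambda(\ell_j)$. For each $j\le k$, use blocks of length $\ell_j$ with a uniformly random offset. A pair $(t,u)$ can expose $t$ at scale $j$ only if $u-t<\Lambda(\ell_j)$ and $t,u$ lie in different blocks. Let $j_0$ be the first scale satisfying the inequality. At scale $j_0+i$ the second event has probability at most $2^{-i}$. Each pair is thus responsible for at most two exposures in expectation, over all $k$ scales together. Choosing the best scale and offset, and adding the merges in blocks with $b'>m$, we get from Step~2
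\[
\log|Y_m(G)|\le\frac{2m}{k}+\frac{4m(1+\log k)}{k}+\ell_{k+1}.
\]
Letting first $m$ and then $k$ tend to infinity gives $\Gamma_w(m)=2^{o(m)}$.

For algebraic $q$, Liouville's inequality gives $|P(q)|\ge2^{-O(\ell)}$ for the polynomials in the definition of $\Lambda$. Hence $\Lambda(\ell)=O(\ell)$, and we may take $k=\Theta(\log m)$ with $\ell_{k+1}\le\sqrt m$. Lemma~\ref{lem:prune} supplies the algorithms.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Assume non-uniform ETH, and let $1<r<2$. Then $\MC(r)$ has a non-uniform algorithm with time $2^{o(m)}$ if and only if $r\notin\Roots$.
\end{corollary}

\section{The Threshold at $r=2$}\label{sec:main}

Outside $\Roots$ no two distinct cuts tie. Each gate then leaves an error, and relative to the current weight this error grows by a factor $r$ per position. We build blocks of tests that correct their own errors. A block of length $L$ keeps several assignments tied so accurately that they need no attention for a further $cL$ positions. The essential point is that $c$ does not depend on the number of assignments.

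For a binary string $a$, write $\langle a\rangle_t=\sum_ea_ew_{t+e}$ for its weight when placed just after position $t$.

\subsection{An Approximate Frame}

\begin{lemma}[Approximate Frame]\label{lem:frame}
There are a frame, of some length $\ell$, an interval $J\subset(0,1)$ of positive length, and $\eta_0\in(0,1]$ with the following property. For every $\eta_0$-geometric sequence, every $t\ge1$, every $x\in q^tJ$ and $j=1,2,3$,
\begin{equation}\label{eq:frame}
w_t\le T_t,\qquad 0\le x-\langle p^j\rangle_t\le T_{t+\ell},\qquad \langle p\rangle_t-\langle p^j\rangle_t>3T_{t+\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Write $v(a)=\sum_ea_eq^e$ and $\theta_n=\sum_{e>n}q^e$. Since $r<2$, we have $\theta_n>q^n$.

We first find a frame, of some length $n$, whose values $A_j(q)$ are positive and differ by less than $\theta_n$. For $r\in\Roots$ use Lemma~\ref{lem:exact}. Otherwise the $2^d$ numbers $v(a)$, $a\in\{0,1\}^d$, are distinct and bounded, so two of them differ by $O(2^{-d})=o(q^d)$. Hence we can choose a $\{0,\pm1\}$-polynomial $P_2$ supported in some $[1,d_2]$, and then $P_1$ supported in some $[1,d_1]$, with
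\[
0<P_2(q)\le q^{d_2+1},\qquad 0<P_1(q)\le q^{d_1+d_2+1}.
\]
For $n=d_1+d_2+1$, the polynomials $P_1$, $x^{d_1}P_2$ and $x^n$ have disjoint supports and values in $(0,q^n]$.

Since $v(p)-v(p^j)=A_j(q)$, we can pick $x_0\notin\mathbb{Q}(q)$ with
\[
\max_jv(p^j)<x_0<\min\bigl\{v(p),\ \min_jv(p^j)+\theta_n\bigr\}.
\]
Put $\kappa=v(p)-x_0>0$. Extend each $p^j$ to length $\ell$, appending a $1$ whenever the value stays at most $x_0$. The inequality $q^e<\theta_e$ keeps the remainder after $e$ digits in $[0,\theta_e]$, and the remainder is never an endpoint because $x_0\notin\mathbb{Q}(q)$. The three longer strings define a new frame, whose majority string extends the old one. For large $\ell$ it satisfies
\[
0<x_0-v(p^j)<\theta_\ell,\qquad v(p)-v(p^j)\ge\kappa>3\theta_\ell .
\]
Prefixing zeros scales all these quantities by a power of $q$, so we may assume $x_0<1$. The inequalities are strict. After scaling by $q^t$ they therefore persist, uniformly in $t$, on a small interval $J$ around $x_0$ and for a small $\eta_0$.
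\end{proof}

For the rest of this section we fix this frame and an $\eta_0$-geometric sequence $w$.

\subsection{Ties of High Precision}

\begin{lemma}[Branching with a Common Value]\label{lem:branch}
There is $c>0$ such that the following holds for all integers $t_0\ge1$, $L\ge1/c$ and $1\le k\le cL$. Put $t_1=t_0+L$. There are $k$ disjoint intervals of length $\ell$ in $(t_0,t_1]$, called slots and numbered from left to right, and binary strings $a(\sigma)$ on $(t_0,t_1]$ for $\sigma\in\{1,2,3\}^k$, such that:
\begin{enumerate}
\item[(a)] on the $i$-th slot, $a(\sigma)$ equals $p^{\sigma_i}$;
\item[(b)] before the $i$-th slot, $a(\sigma)$ depends only on $\sigma_1,\dots,\sigma_{i-1}$;
\item[(c)] the weights of any two strings $a(\sigma)$ differ by at most $q^{t_1+cL}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We expand a real number in the weights $w_t$, keeping the remainder $x$ at time $t$ in $[0,T_t]$. A \emph{greedy step} writes the digit $1$ and subtracts $w_{t+1}$ if $x\ge w_{t+1}$, and writes $0$ otherwise. Denote the new remainder by $x^+$. If $x\in q^tJ$ and $t+\ell\le t_1$, we may instead \emph{branch}, writing each of $p^1,p^2,p^3$. Both moves keep the remainder in range by~\eqref{eq:frame}. Define $M_{t_1}=1$ and
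\begin{equation}\label{eq:M}
M_t(x)=\max\Bigl\{M_{t+1}(x^+),\ \frac12\sum_{j=1}^3M_{t+\ell}\bigl(x-\langle p^j\rangle_t\bigr)\Bigr\},
\end{equation}
where the second entry is present only if branching is allowed. Let $\overline M_t\ge1$ be the mean of $M_t$ on $[0,w_t)$.

\textbf{Step 1: Greedy steps restore full intervals.}
Follow an interval $I\subseteq[0,T_s]$ of remainders from time $s$ under greedy steps, ignoring endpoints. The step to time $u$ cuts each current piece at $w_u$ and translates the upper part. Retire a piece at time $u$ if it then equals $[0,w_u)$.

At most one active piece has a nonzero left endpoint. A piece with left endpoint $0$ leaves at most one active piece. So after $i$ steps there are at most $i+1$ active pieces, each of length at most $T_{s+i}$. For $t\le s\le t+n\le t_1$, the first entry of~\eqref{eq:M} now gives
\begin{equation}\label{eq:retire}
\int_IM_s\ge\bigl(|I|-(n+1)T_{t+n}\bigr)\min_{t<u\le t+n}\overline M_u .
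\end{equation}

\textbf{Step 2: Exponential growth.}
Fix $n\ge\ell$ with $4(n+1)\tau_n\le|J|/4$, and let $t+n\le t_1$. On $q^tJ$ use the second entry of~\eqref{eq:M}. Apply~\eqref{eq:retire} to the two components of $[0,w_t)\setminus q^tJ$ at time $t$, and to the three translates of $q^tJ$ at time $t+\ell$. This yields
\[
w_t\overline M_t\ge\Bigl(w_t+\tfrac12q^t|J|-4(n+1)T_{t+n}\Bigr)\min_{t<u\le t+n}\overline M_u
\ge w_t\Bigl(1+\frac{|J|}8\Bigr)\min_{t<u\le t+n}\overline M_u .
\]
By backward induction, $\overline M_t\ge(1+|J|/8)^{\lfloor(t_1-t)/n\rfloor}$. So there is a constant $c_1>0$ such that, for large $L$, some $x$ has $M_{t_0}(x)\ge2^{2c_1L}$.

Start from this $x$ and always make a move that attains the maximum in~\eqref{eq:M}. We obtain a tree whose inner nodes have one or three children. Give a leaf the mass $2^{-i}$ if it has $i$ branching ancestors. The total mass is $M_{t_0}(x)$. Divide $[0,T_{t_1}]$ into $\lfloor2^{c_1L}\rfloor$ equal intervals. For one of them, the leaves whose remainder lies in it have mass at least $2^{c_1L}$. Call these leaves \emph{good}.

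\textbf{Step 3: A subtree that branches at common times.}
We adapt the signature count of~\cite[Lemmas 3 and $3'$]{PST}. A set $S$ of times is a \emph{signature} of a node $v$ if there is a subtree rooted at $v$, with all its paths ending at good leaves, such that every path meets a node with three retained children at each time in $S$, and all other inner nodes retain one child. Let $Z(v)$ be the sum of $2^{-|S|}$ over the signatures of $v$.

A good leaf has $Z=1$, any other leaf has $Z=0$, and a node with one child inherits its value. Suppose $v$ branches at time $t$ into $v_1,v_2,v_3$. A signature of any child is a signature of $v$. If $S$ is a signature of all three children, then $S\cup\{t\}$ is a further signature of $v$. Hence
\[
Z(v)\ge\tfrac12\bigl(Z(v_1)+Z(v_2)+Z(v_3)\bigr).
\]
So $Z$ at the root is at least the mass of the good leaves, and the root has at least $2^{c_1L}$ signatures.

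For small $c$ and $L\ge1/c$ we have $\sum_{i<cL}\binom Li<2^{c_1L}$ and $T_{t_1}/\lfloor2^{c_1L}\rfloor\le q^{t_1+cL}$. Thus some signature has at least $cL$ elements. Keep the first $k$ branching times of its subtree, and keep one child at all later ones. The strings written along the paths satisfy (a)--(c).
\end{proof}

The digits between the slots can be arbitrary functions of the earlier choices. To produce them by tests, we make every Boolean function of the surviving assignments available.

\begin{lemma}[Selector]\label{lem:selector}
Let $K\ge2$, $L\ge2^K/c$, $t_0\ge1$ and $t_1=t_0+L$. There are tests for the positions $(t_0,t_1]$, and a set $\Omega$ of $K$ assignments to their variables with distinct patterns, such that:
\begin{enumerate}
\item[(a)] every function $\Omega\to\{0,1\}$ is given by a literal;
\item[(b)] the weights of members of $\Omega$ differ by at most $q^{t_1+cL}$;
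\item[(c)] every other assignment is lighter than every member of $\Omega$ by more than $T_{t_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: The gates.}
Each gate introduces one new variable. Let $\Omega_i$ be the set of assignments to the first $i$ variables that violate exactly one of the three tests of each of the first $i$ gates. The set $\Omega_0$ has one element, and both functions on it are literals.

Suppose the current set has $\kappa<K$ elements and all functions on it are literals. Choose an element $\omega$, and let the literal $f$ be its indicator. Introduce $z$ with the gate on
\[
f=1,\qquad z=0,\qquad z=f .
\]
Exactly one test is violated, unless $(f,z)=(0,1)$, when all three are. Thus $\omega$ has two extensions and every other element has one. Every function on the new set is $\lambda$ or $\lambda\oplus z$ for an old literal $\lambda$, and is therefore the truth value of a test.

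Next take one old literal $\lambda$ for each of the $2^{\kappa-1}$ functions that vanish at $\omega$. For each, introduce a variable $v$ with the gate on
\[
v=1,\qquad v=\lambda,\qquad v=z .
\]
On the current set $\lambda$ and $z$ are never both $1$. So the value $v=\lambda\oplus z$ violates one test and the other value violates two. These gates do not change the size of the set. After them, all functions on it are again literals, since negations are allowed.

We reach a set $\Omega=\Omega_k$ of size $K$ after $k\le2^K\le cL$ gates, and (a) holds. We record two further facts. Every function on any $\Omega_i$ is the truth value of a test. No extension of a member of $\Omega_{i-1}$ satisfies all three tests of gate $i$.

\textbf{Step 2: The remaining positions.}
Apply Lemma~\ref{lem:branch} and put the $i$-th gate in the $i$-th slot. A member of $\Omega_i$ determines $\sigma_1,\dots,\sigma_i$, the indices of the tests it violates. Consider a position outside the slots that has exactly $i$ slots before it. The digit of $a(\sigma)$ there depends only on $\sigma_1,\dots,\sigma_i$, so it defines a function on $\Omega_i$. Put a test with this truth value in that position.

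Each member of $\Omega$ now has pattern $a(\sigma)$ for its own $\sigma$, which proves (b). The patterns are distinct, because every gate compares its new variable with a constant.

\textbf{Step 3: Other assignments.}
Take an assignment outside $\Omega$, and let $i$ be the first index for which its restriction is not in $\Omega_i$. It violates at least two tests of gate $i$. Choose $\sigma$ that agrees with it on the first $i-1$ gates and has $\sigma_i$ equal to the index of one violated test. Let slot $i$ end at position $t$. By~\eqref{eq:frame}, up to position $t$ the assignment is lighter than $a(\sigma)$ by more than $3T_t$. It regains at most $T_t$ afterwards. The weight of $a(\sigma)$ is within $q^{t_1+cL}\le T_t$ of that of each member of $\Omega$. Since $T_t\ge T_{t_1}$, this proves (c).
\end{proof}

\subsection{The Reduction}

\begin{theorem}[Main result: Sharp Threshold]\label{thm:main}
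For every $r\in(1,2)$ there are $\eta_0,c_0>0$ such that every $\eta_0$-geometric sequence $w$ has the following properties.
\begin{enumerate}
\item[(a)] Under non-uniform ETH, no algorithm, uniform or not, solves $\MC(w)$ in time $O(m^{c_0\log\log m})$, even on complete graphs.
\item[(b)] Unconditionally, $\Gamma_w(m)\ge m^{c_0\log\log m}$ for all large $m$.
\end{enumerate}
In particular, under non-uniform ETH, $\MC(r)$ with $r>1$ is solvable in polynomial time if and only if $r\ge2$.
\end{theorem}

\begin{proof}
Let $s$ be large, and put
\[
b=\lfloor\tfrac16\log s\rfloor,\quad K=8^b\le\sqrt s,\quad k=\lceil s/b\rceil,\quad B=\lceil1+2/c\rceil,\quad L_j=B^{k-j}\lceil(2^K+8s)/c\rceil .
\]
Concatenate $k$ selectors on disjoint variables, of lengths $L_1,\dots,L_k$ and with sets $\Omega^1,\dots,\Omega^k$ of size $K$. Reserve $3s$ final positions after them. The total number of tests is $h=2^{O(s/\log s)}$. Place them as in Lemma~\ref{lem:real}, so that the last position is $m=7h+g$.

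We have $\sum_{i>j}L_i\le cL_j/2$ and $4s\le cL_j/2$. If selector $j$ ends at $t_j$, it follows that $t_j+cL_j\ge m+s$. Call an assignment \emph{live} if it restricts to a member of every $\Omega^j$. By Lemma~\ref{lem:selector}(b), the total selector weights of any two live assignments differ by at most
\begin{equation}\label{eq:live}
kq^{m+s}\le q^m/2 .
\end{equation}
If an assignment is not live, replace its part in an offending selector $j$ by a member of $\Omega^j$. This gains more than $T_{t_j}$ there and loses at most $T_{t_j}-T_m$ in the final positions. The net gain exceeds $T_m\ge q^m$. So every assignment within $q^m/2$ of the optimum is live.

(a) Given a 3-CNF formula with $s$ clauses, divide them into $k$ groups of at most $b$. Each group has at most $K$ satisfying assignments on its own variables. If some group has none, reject. Otherwise map $\Omega^j$ onto the satisfying assignments of group $j$. By Lemma~\ref{lem:selector}(a), the value of each formula variable in group $j$ is given by a literal. Use the final positions to equate the literals that represent the same formula variable in different groups. At most $3s$ tests are needed, and we fill the unused positions with the test $0=0$.

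The formula is satisfiable exactly when some live assignment passes all final tests. In that case, by~\eqref{eq:live}, a live assignment that fails a final test is at least $q^m/2$ below the optimum. Hence a maximum cut of the complete graph of Lemma~\ref{lem:real} yields a satisfying assignment whenever one exists.

The selectors depend on $s$ and $w$ but not on the formula, so they can be built into a circuit. The rest of the reduction takes time $2^{O(s/\log s)}$. The complete graph has $N=2^{O(s/\log s)}$ edges, so $\log N\log\log N=O(s)$. An algorithm with time $O(N^{c_0\log\log N})$ would therefore give circuits of size $2^{O(c_0s)+o(s)}$ for 3-SAT. For small $c_0$ this contradicts non-uniform ETH.

(b) Put $0=0$ in all final positions. By~\eqref{eq:live}, the $K^k\ge8^s$ live assignments give distinct members of $Y_m(G)$ in the first graph of Lemma~\ref{lem:real}. For an arbitrary large $m$, take the largest $s$ whose construction has at most $m$ edges; then $s=\Omega(\log m\log\log m)$. Put the surplus edges at the start as isolated edges, and carry out the construction for the shifted sequence, which is $\eta_0$-geometric after rescaling.
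\end{proof}

\section{Perturbed Weights}\label{sec:generic}

We now show that the exponent $\log\log m$ is the right one for almost every sequence covered by Theorem~\ref{thm:main}. Fix $0<\eta\le1$, and let the $w_t$ be independent, with $w_t$ uniform on $[q^t,(1+\eta)q^t]$. In this section constants may also depend on $\eta$.

A selector uses all $2^K$ Boolean functions on $K$ assignments. We show that something similar is unavoidable: keeping a $d$-dimensional family of cuts tied requires exponentially many Boolean functions in a space of dimension $O(d)$. The next lemma says that such a space loses a constant fraction of its dimension on some large subset.

\subsection{Sign Vectors in Subspaces}

\begin{lemma}[Sign Vectors]\label{lem:signs}
For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and $D_0$ with the following property. Let $X$ be a finite set, and let $V\subseteq\R^X$ be a subspace of dimension $D\ge D_0$. Suppose that the restriction of $V$ to every $X'\subseteq X$ with $|X'|\ge\gamma|X|$ has dimension at least $(1-\varepsilon)D$. Then $V$ contains at most $2^{4\varepsilon D}$ vectors with entries $\pm1$.
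\end{lemma}

\begin{proof}
Let $\mathcal{S}$ be the set of these vectors, and assume it is nonempty. Use the inner product $\E_{x\in X}f(x)f'(x)$ to identify $V$ isometrically with $\R^D$. Then $f(x)=\langle f,u_x\rangle$ for nonzero vectors $u_x$ with $\E_x|u_x|^2=D$, and each $f\in\mathcal{S}$ is a unit vector. Call $x$ \emph{short} if $|u_x|^2\le2D$. At least half of the points are short.

Choose $\theta>0$ with $e^{\theta^2}=2^\varepsilon$, then $\rho\in(0,1/8)$ such that the binary entropy of $4\rho$ is at most $\varepsilon$, and then $z>0$ with $e^{-z\theta}\le\rho/2$. Let $\beta$ be the probability that a standard normal variable exceeds $z$, and put $\gamma=\beta/16$.

For $h\in\R^D$, let $X(h)$ be the set of short points with $|\langle h,u_x\rangle|\ge z|u_x|$. A point of $X(h)$ is an \emph{error} for $f\in\mathcal S$ if $f(x)\langle h,u_x\rangle<0$. Let $H_f$ be the set of $h$ such that $|X(h)|\ge2\gamma|X|$ and at most $\rho|X(h)|$ points are errors for $f$.

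\textbf{Step 1: Each $H_f$ is large.}
Let $h=\theta\sqrt D\,f+\zeta$, where $\zeta$ is a standard Gaussian vector. For a short point $x$, the variable $f(x)\langle h,u_x\rangle/|u_x|$ is normal with variance $1$ and mean at least $\theta/2$. It is at least $z$ with some probability $\beta_x\ge\beta$. Comparing its density at opposite points shows that it is at most $-z$ with probability at most $e^{-z\theta}\beta_x\le\rho\beta_x/2$.

Let $R^+$ and $R^-$ be the numbers of short points with these two outcomes, divided by $|X|$. Then $\E[R^+-R^-/\rho]\ge\beta/4$. This variable is at most $1$, so it is at least $\beta/8$ with probability at least $\beta/8$. In that event $h\in H_f$.

The density of $h$ with respect to standard Gaussian measure has second moment $e^{\theta^2D}=2^{\varepsilon D}$. By the Cauchy--Schwarz inequality, $H_f$ has standard Gaussian measure at least $(\beta/8)^22^{-\varepsilon D}$.

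\textbf{Step 2: Each $h$ lies in few sets $H_f$.}
We may assume $|X(h)|\ge2\gamma|X|$. Put $D'=\lceil(1-\varepsilon)D\rceil$. By hypothesis we can keep removing from $X(h)$ sets of $D'$ points with linearly independent $u_x$, until at least half of $X(h)$ is removed. If $h\in H_f$, then at least half of the removed sets contain at most $4\rho D'$ errors for $f$. So one removed set has this property for at least half of the $f$ with $h\in H_f$.

On that set these $f$ have at most $2^{\varepsilon D}$ restrictions, by the choice of $\rho$. Each $f$ is determined by its restriction and its values at $D-D'\le\varepsilon D$ further points that complete a basis. Hence $h$ lies in at most $2^{1+2\varepsilon D}$ sets $H_f$.

Integrating over $h$ gives $|\mathcal{S}|\le2(8/\beta)^22^{3\varepsilon D}$, which is at most $2^{4\varepsilon D}$ for large $D$.
\end{proof}

\subsection{Dimensions of Near-Optimal Families}

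For a nonempty set $X\subseteq\{0,1\}^m$, let $V_X(j)\subseteq\R^X$ be the span of the constant function and the coordinate functions $y\mapsto y_t$ with $t\le m-2^j$. Put $D_X(j)=\dim V_X(j)-1$. This is the affine dimension of $X$ after its last $2^j$ coordinates are deleted, and it is nonincreasing in $j$.

Let $\alpha=\frac1{16}\log r$ and $\varepsilon=\alpha/20$. Take $\gamma$ and $D_0$ from Lemma~\ref{lem:signs}, and enlarge $D_0$ so that $q^{D_0}\le2^{-32}$. Write $k_i=\lceil2\log i\rceil$.

\begin{lemma}[Generic Ties]\label{lem:generic}
Almost surely, the following hold for all large $m$, all ordered graphs $G$ with $m$ edges, all nonempty $X\subseteq Y_m(G)$, and all integers $i$ with $\log m\le2^i<2m$.
\begin{enumerate}
\item[(a)] If $D_X(i)=0$, then $D_X(i-k_i)<4^{k_i-1}\le i^4$.
\item[(b)] Let $i-k_i<j<i$ and $d=D_X(j)$. If
\[
d\ge D_04^{i-1-j},\qquad D_X(j+1)\le d/4,\qquad D_X(j-1)\le\min\{4d,i^4\},
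\]
then $V_X(j-1)$ contains more than $2^{\alpha d}$ functions with values in $\{0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $m$ and $i$, and note that $i$ is large when $m$ is. We show that each statement fails with probability at most $2^{-3\cdot2^i}\le m^{-3}$. The Borel--Cantelli lemma then completes the proof.

(a) The members of $X$ agree outside their last $u=\min\{2^i,m\}$ coordinates. Let $F\subseteq\{0,1\}^u$ be the set of all ways to complete their common prefix to a cut vector. Contracting the earlier edges shows that $F$ is a translate of the cut space of a multigraph with $u$ edges. So there are at most $2^u(2u)^{2u}=2^{O(i2^i)}$ possibilities for $F$.

Suppose (a) fails, and put $D=4^{k_i-1}$. Then there is a set $S$ of $D$ positions in $(m-u,m-2^{i-k_i}]$ on which members of $X$ have affinely independent restrictions $\sigma_0,\dots,\sigma_D$. There are $2^{O(i^8)}$ choices for these data.

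Fix $F$, $S$ and the $\sigma_a$, and condition on the weights outside $S$. The largest weight of a member of $F$ with restriction $\sigma_a$ is $\sum_{t\in S}\sigma_{a,t}w_t$ plus a constant. These $D+1$ numbers must lie within $\tau_m$ of each other. Thus a nonsingular integer matrix maps $(w_t)_{t\in S}$ into a fixed cube of side $2\tau_m$. The probability of this is at most
\[
\prod_{t\in S}\frac{2\tau_m}{\eta q^t}\le2^{O(D)}q^{D2^{i-k_i}}\le2^{O(i^4)}q^{i^22^i/4}.
\]
For large $i$, the union bound over all choices is at most $2^{-3\cdot2^i}$.

(b) Put $m'=m-2^{j-1}$ and $D=D_X(j-1)$. Call $s\le m'$ a \emph{pivot} if, on $X$, the coordinate $y_s$ is not an affine function of the earlier coordinates. There are $D$ pivots. At least $3d/4$ of them lie in $(m-2^{j+1},m-2^j]$, and we call these \emph{central}.

Let $\pi$ be the projection to the pivots. Then $\pi(X)\subseteq\{0,1\}^D$ affinely spans $\R^D$. For $t\le m'$ there is a unique affine function $\phi_t$ with $y_t=\phi_t(\pi(y))$ on $X$, and it involves only pivots $s\le t$. Let $\phi_t[s]$ be its coefficient at $s$.

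By Lemma~\ref{lem:prune}, the affine function $\sum_{t\le m'}w_t\phi_t$ varies by at most $\tau_{m'}$ on $\pi(X)$. Cramer's rule bounds its coefficients, so every central pivot $s$ satisfies
\begin{equation}\label{eq:central}
\Bigl|w_s+\sum_{s<t\le m'}\phi_t[s]\,w_t\Bigr|\le D!\,\tau_{m'} .
\end{equation}
Fix the central pivots and the $\phi_t$ with $m-2^{j+1}<t\le m'$, and reveal the weights from last to first. Each inequality~\eqref{eq:central} then has conditional probability at most $2D!\,\tau_{m'}/(\eta q^s)=O(D!\,q^{2^{j-1}})$. So all of them hold with probability at most $2^{O(i^{12})}q^{3d2^j/8}$.

It remains to count the systems~\eqref{eq:central} that can arise when (b) fails. Let $\mathcal{B}$ be the set of affine functions that are $\{0,1\}$-valued on $\pi(X)$. It contains every $\phi_t$, and failure means $|\mathcal{B}|\le2^{\alpha d}$. A function $\phi$ lies in $\mathcal B$ when $\phi^2-\phi$ vanishes on $\pi(X)$. Polynomials of degree at most two form a space of dimension at most $(D+1)^2$, so $\mathcal{B}$ is determined by at most $(D+1)^2$ points of $\{0,1\}^D$.

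Hence there are $2^{O(i^{12})}$ choices for $j$, $d$, $D$, $\mathcal{B}$ and the central pivots with their indices. There are then at most $|\mathcal{B}|^{2^{j+1}}\le q^{-d2^j/8}$ choices for the relevant $\phi_t$. Since $d2^j\ge D_02^{i-1}$, the failure probability is at most
\[
2^{O(i^{12})}q^{D_02^i/8}\le2^{O(i^{12})}2^{-4\cdot2^i}\le2^{-3\cdot2^i}. \qedhere
\]
\end{proof}

\subsection{The Matching Bound}

\begin{theorem}[Generic Complexity]\label{thm:generic}
Let $1<r<2$ and $0<\eta\le\eta_0$, and let the $w_t$ be independent and uniform on $[q^t,(1+\eta)q^t]$. Almost surely
\[
\Gamma_w(m)=m^{\Theta(\log\log m)},
\]
and $\MC(w)$ has a non-uniform algorithm with time $m^{O(\log\log m)}$ on all ordered graphs. Under non-uniform ETH this time is optimal up to the constant in the exponent.
\end{theorem}

\begin{proof}
The lower bounds are in Theorem~\ref{thm:main}. By Lemma~\ref{lem:prune}, it suffices to bound $|Y_m(G)|$ when $m$ is large and the conclusions of Lemma~\ref{lem:generic} hold.

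We maintain a nonempty set $X\subseteq Y_m(G)$ and an index $i$ with $D_X(i)=0$. Start with $X=Y_m(G)$ and $i=\lceil\log m\rceil$. While $2^i\ge\log m$, make one of the following moves.

\textbf{Case 1: $D_X(i-1)<D_0$.}
A set of binary vectors of affine dimension $D$ has at most $2^D$ elements. So the members of $X$ have at most $2^{D_0}$ prefixes of length $m-2^{i-1}$. Keep those with the most frequent prefix, and decrease $i$ by one.

\textbf{Case 2: $D_X(i-1)\ge D_0$.}
By Lemma~\ref{lem:generic}(a), the dimension cannot grow by a factor greater than $4$ at every step from level $i-1$ down to level $i-k_i$. Let $j$ be the largest index with $i-k_i<j<i$ and $D_X(j-1)\le4D_X(j)$, and put $d=D_X(j)$. The choice of $j$ and the equality $D_X(i)=0$ give $d\ge D_04^{i-1-j}$ and $D_X(j+1)\le d/4$. Also $D_X(j-1)\le D_X(i-k_i)<i^4$.

By Lemma~\ref{lem:generic}(b), the space $V=V_X(j-1)$ contains more than $2^{\alpha d}$ Boolean functions. It contains the constants, and hence just as many sign vectors. Since $D_0\le\dim V\le5d$, we have $2^{\alpha d}\ge2^{4\varepsilon\dim V}$. Lemma~\ref{lem:signs} therefore gives $X'\subseteq X$ with
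\[
|X'|\ge\gamma|X|,\qquad\dim V_{X'}(j-1)<(1-\varepsilon)\dim V_X(j-1).
\]
Replace $X$ by $X'$, and charge the move to level $j-1$.

Case~1 occurs $O(\log m)$ times. At a fixed level the dimension never increases and is always at least $1$. It is $O(\log^4m)$ when that level is first charged. So each of the $O(\log m)$ levels is charged $O(\log\log m)$ times. Every move keeps a constant fraction of $X$. At the end the members of $X$ differ only in their last $2^i<\log m$ coordinates, so $|X|\le m$. Thus $|Y_m(G)|\le m\cdot2^{O(\log m\log\log m)}$.
\end{proof}

\begin{remark}\label{rem:intermediate}
Under non-uniform ETH, the problem $\MC(w)$ of Theorem~\ref{thm:generic} is almost surely neither polynomial nor NP-hard, since NP-hardness would give circuits of quasi-polynomial size for 3-SAT. In particular, the NP-hardness in Theorem~\ref{thm:roots} does not survive random perturbation, however small the fixed $\eta>0$ is.
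\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under non-uniform ETH, geometric decay of the weights makes Max-Cut polynomial exactly in the range $r\ge2$ where the greedy algorithm works. A polynomial-time solution for some $r<2$, such as the one conjectured in~\cite{Maric} for lexicographically ordered $K_n$, must therefore use the order of the edges. Under the same hypothesis, the fully exponential ratios in $(1,2)$ are exactly the members of $\Roots$.

Three questions are left open. First, for exactly geometric weights with $r\notin\Roots$, our bounds $m^{\Omega(\log\log m)}$ and $2^{o(m)}$ are far apart, and we do not know whether $\MC(3/2)$ is NP-hard. Remark~\ref{rem:intermediate} indicates that a proof of hardness would have to use the exact values of the weights. Second, Theorem~\ref{thm:generic} uses one random parameter per position. Does its conclusion hold for $w_t=r^{-t}$ and almost every $r\in(1,2)$? Third, the selectors come from a pigeonhole argument, which is why Theorem~\ref{thm:main} assumes the non-uniform form of ETH. A polynomial-time construction of them for rational $r$ would give the same lower bound for those ratios under ETH itself.

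\end{document}
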